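# On interaction-grounded learning with noisy personalized feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a contextual bandit in which a binary reward is never observed. The learner receives only a feedback signal, whose distribution depends on the reward and the context. Published regret bounds for this problem require a decoder that recovers the reward without error, and are of order $T^{2/3}$. We assume only that some decoder in a given class beats chance by an edge $\kappa>0$. For every compact set of admissible mean rewards and every $\kappa$, we give a necessary and sufficient condition for sublinear regret. Under the usual sparsity assumption, where the $K$ mean rewards sum to at most $\alpha$ and the largest is at least $\theta$, the regret is $O(\sqrt T)$ if $\theta>2\alpha/K$ or $\kappa>K/\{2(K-\alpha)\}$, and is linear otherwise. For weak decoders, we determine the minimax regret jointly in all parameters up to a logarithmic factor. We also obtain $O(\sqrt T)$ regret in episodic problems with context-dependent dynamics and noisy feedback at every step.

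## 1 Introduction

Interaction-grounded learning (IGL) concerns sequential decisions whose rewards are hidden (Xie et al., 2021). The learner sees a context $x$, takes an action $a$, and observes feedback $y$, such as a gesture, a text reply or a brain signal. The feedback depends on a latent reward $r$, but no pair $(y,r)$ is ever revealed.

Xie et al. (2021) and Hu et al. (2024) assumed that $y$ is independent of $(x,a)$ given $r$. An imperfect decoder is then adequate, because its mean is a fixed affine function of the mean reward. Xie et al. (2022) allowed the feedback to depend on the action. Different users express satisfaction differently, which led Maghakian et al. (2023) to *personalized* feedback, where $y$ may depend on $x$ given $r$. Zhang et al. (2024) gave the first guarantee for that model, a regret of order $T^{2/3}$ with i.i.d. contexts. Zhang et al. (2026) treated episodic problems with terminal rewards, and left context-dependent dynamics and intermediate feedback for future work.

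The guarantee of Zhang et al. (2024) requires $r$ to be a deterministic function of $(x,y)$. It therefore excludes a user who occasionally gives the same reply after a good and a bad action. Without this requirement, the mean of a decoder is an affine function of the mean reward whose intercept, scale and sign all vary with the context. When can the best action still be learned, and at what cost? To our knowledge, no sublinear regret bound has been available in this case.

We answer both questions. Suppose that the mean reward lies in a class $\mathcal F$ and that some decoder in a class $\Psi$ has edge $\kappa$, and write $N=|\mathcal F||\Psi|$. The contexts and feedback distributions are otherwise adversarial. There are three main findings.

- Sublinear regret is possible exactly when no two admissible reward vectors are reversals of each other, in a sense that depends on $\kappa$ (Proposition 2).
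- For sparse rewards, the regret is either $O(\sqrt T)$ or linear, with the boundary shown in Table 1 (Proposition 5). For weak decoders, the upper bound is optimal up to a factor $\sqrt{\log (KT)}$ (Proposition 6).
- The same method gives $O(\sqrt T)$ regret with context-dependent dynamics and noisy intermediate feedback (Proposition 7).

**Table 1.** Minimax regret when the mean rewards sum to at most $\alpha<K/2$ and the largest is at least $\theta$. Here $\sigma_0=1-2\alpha/(K\theta)$ and $\tau=2\kappa(1-\alpha/K)-1$.

| | $\sigma_0>0$ | $\sigma_0\le0$ |
|---|---|---|
| $\tau>0$ | $O\big(\sqrt{KT\log N}/\max\{\kappa\sigma_0,\tau\}\big)$ | $O\big(\sqrt{KT\log N}/\tau\big)$ |
| $\tau\le0$ | $O\big(\sqrt{KT\log N}/(\kappa\sigma_0)\big)$ | linear in $T$ |

We write $[K]=\{1,\ldots,K\}$. For $v\in\mathbb R^K$, let $\bar v$ be the average of its entries and $\operatorname{osc}(v)=\max v-\min v$. For a signed measure on a finite set, $\|\cdot\|$ is half the $\ell_1$ norm, so $\|P-Q\|$ is the total variation distance. The squared Hellinger distance is $\operatorname{hel}(P,Q)=1-\sum\sqrt{PQ}$, and it satisfies $\|P-Q\|^2\le2\operatorname{hel}(P,Q)$. All proofs are in the Supplement.

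## 2 Feedback mixtures and pairwise reweighting

### 2.1 Noisy feedback setup

There are $K\ge2$ actions. The learner knows the following:

- a set $V\subset[0,1]^K$ of admissible mean reward vectors;
- a finite class $\mathcal F$ of functions $f(x,a)$, with $f(x,\cdot)\in V$ for all $x$;
- a finite class $\Psi$ of decoders $\psi(x,y)\in\{0,1\}$;
- a number $\kappa\in(0,1]$.

The environment fixes unknown $f^*\in\mathcal F$ and $\psi^*\in\Psi$. In round $t$ it chooses, possibly using the past, a context $x_t$ and two feedback distributions $G_{0t},G_{1t}$ such that

$$
G_{1t}\{y:\psi^*(x_t,y)=1\}-G_{0t}\{y:\psi^*(x_t,y)=1\}\ge\kappa. \tag{1}
$$

The learner observes $x_t$ and chooses $a_t$. A hidden reward $r_t\sim\text{Bernoulli}\{f^*(x_t,a_t)\}$ is drawn, and the learner observes $y_t\sim G_{r_t t}$. Thus the feedback follows the mixture

$$
\{1-f^*(x_t,a_t)\}G_{0t}+f^*(x_t,a_t)G_{1t},
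$$

and the action affects only the mixing proportion. The regret is

$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big\{\max_a f^*(x_t,a)-f^*(x_t,a_t)\big\}.
$$

For $N\ge2$, let $\mathcal R_T(V,\kappa,N)$ be the supremum of the minimax regret over all context spaces, feedback spaces and classes with $|\mathcal F||\Psi|\le N$.

The left side of (1) is the *edge* of $\psi^*$, its true positive rate minus its false positive rate. An exact decoder has edge 1. Decoders with values in $[0,1]$ are also covered, because the learner can round them with an independent uniform variable. Only $f^*$ really needs to take values in $V$, since any inadmissible value of another function can be replaced by a fixed element of $V$.

### 2.2 Pairwise reweighting

The feedback distributions may change arbitrarily between rounds, so we do not estimate them. We compare hypotheses two at a time and optimize over these distributions within each comparison.

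Index the hypotheses by $i$, each being a pair $(f_i,\psi_i)\in\mathcal F\times\Psi$. Fix the current context and omit it from the notation. For $i<j$, reduce the feedback to the *cell* $(\psi_i(y),\psi_j(y))\in\{0,1\}^2$. The same cell is used for the pair $(j,i)$.

For $i\ne j$, let $\mathcal P_{ij}$ be the set of arrays $P=(P_a)_{a\in[K]}$ of the form

$$
P_a=\{1-f_i(a)\}G_0+f_i(a)G_1,
$$

where $G_0,G_1$ are distributions on $\{0,1\}^2$ for which the coordinate belonging to $\psi_i$ has edge at least $\kappa$. This set is nonempty, convex and compact. If $i$ is true, it contains the actual array of cell distributions. For a distribution $\pi$ on actions, define $d_{ii}(\pi)=0$ and

$$
d_{ij}(\pi)=\min_{P\in\mathcal P_{ij},\,Q\in\mathcal P_{ji}}\ \sum_a\pi_a\operatorname{hel}(P_a,Q_a). \tag{2}
$$

**Lemma 1.** *For every $\pi$ and $i\ne j$, there are functions $Z_{ij}=-Z_{ji}$ of the action and the cell, with values in $[-1/2,1/2]$, such that, for both orderings of the pair,*

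$$
\sum_a\pi_a\,\mathbb E_{P_a}(Z_{ij}-Z_{ij}^2)\ge d_{ij}(\pi)/4\qquad\text{for all }P\in\mathcal P_{ij}.
$$

Set $Z_{ii}=0$ and $\Delta_i(a)=\max f_i-f_i(a)$. For a probability vector $w$ on the hypotheses, let

$$
\rho_i(\pi)=\sum_a\pi_a\Delta_i(a),\qquad D_i(\pi)=\sum_jw_jd_{ij}(\pi).
$$

These are the regret under hypothesis $i$ and its average separation from the other hypotheses. Write $\bar\rho=\sum_iw_i\rho_i$ and $\bar D=\sum_iw_iD_i$.

The algorithm has a parameter $\lambda\ge1$ and starts from uniform weights. Each round has three steps.

1. Choose $\pi$ to minimize the convex function $\bar\rho(\pi)-\lambda\bar D(\pi)$. Play $a\sim\pi$ and observe $y$.
2. With $Z_{ij}$ evaluated at the observed action and cell, form the probability vectors
$$
w_i'=w_i\Big(1+\sum_jw_jZ_{ij}\Big),\qquad
w_i''\propto w_i\exp\Big\{\frac{\rho_i(\pi)}{16\lambda}-\frac{D_i(\pi)}4\Big\}.
$$
3. Replace $w$ by $(w'+w'')/2$.

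The entries of $w'$ sum to one by antisymmetry. Let $\Gamma(\lambda)$ be the supremum, over contexts and weights, of the minimum in step 1.

**Proposition 1.** *The algorithm satisfies $\mathrm{Reg}_T\le32\lambda\log N+2T\Gamma(\lambda)$. In particular, suppose that $\Gamma(\lambda)\le B/\lambda$ for all $\lambda\ge1$, where $B\ge1$. Then $\lambda=\max\{1,\sqrt{BT/(16\log N)}\}$ gives $\mathrm{Reg}_T\le16\sqrt{BT\log N}$.*

This reduction builds on several known ideas. Lemma 1 is a bounded version of the tests between convex sets of Le Cam (1973) and Birgé (1984). The update $w'$ is of the type used by Cesa-Bianchi et al. (2007), and $w''$ is related to the optimistic bonus of Zhang (2022). Step 1 balances regret against information, as in Russo and Van Roy (2016), Lattimore and György (2021) and Foster et al. (2021).

Chen and Rakhlin (2025) and Liu et al. (2025) gave general bounds that are logarithmic in the number of convex families of environments. Proposition 1 is an explicit pairwise form of that principle. Our main task is to find when $\Gamma$ is small although rewards are never seen.

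## 3 Contextual bandits with noisy feedback

### 3.1 General reward sets

Call $f,f'\in V$ *$\kappa$-confusable* if $f$ is nonconstant and there are $c,c'\in[\kappa,1]$ and $b\in[c+c'-1,1]$ such that

$$
cf(a)+c'f'(a)=b\qquad\text{for all }a. \tag{3}
$$

Such vectors rank the actions in opposite orders. The restrictions on $c,c',b$ ensure that valid feedback distributions can hide the reversal. This is related to the nonidentifiability of mutually contaminated mixtures (Scott et al., 2013).

**Proposition 2.** *Suppose that $V$ is compact.*

*(i) If $V$ contains a $\kappa$-confusable pair $f,f'$, then $\mathcal R_T(V,\kappa,4)\ge\kappa\operatorname{osc}(f)\,T/2$.*

*(ii) Otherwise, $\mathcal R_T(V,\kappa,N)=o(T)$ whenever $\log N=o(T)$.*

For example, take $f=(\frac12,0,\frac14,\frac14)$, $f'=(0,\frac12,\frac14,\frac14)$ and binary feedback. Let one user have mean rewards $f$, and send $y=1$ with probability $1/3$ if $r=0$ and with probability 1 if $r=1$. Let another have mean rewards $f'$, with corresponding probabilities $2/3$ and 0. Each user has a decoder with edge $2/3$. Both send $y=1$ with probabilities $(\frac23,\frac13,\frac12,\frac12)$ under the four actions, although their preferences are opposite.

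Reversals can be excluded by the shape of the rewards or by the accuracy of the decoder. The next two subsections give a rate in each case.

### 3.2 Weak decoders and asymmetric rewards

Suppose that $V$ contains a nonconstant vector. Define its *reversal margin* as

$$
\sigma(V)=\inf\Big\{\frac{\operatorname{osc}(f+tf')}{\operatorname{osc}(f)}:\ f,f'\in V,\ \operatorname{osc}(f)>0,\ t\ge0\Big\}\in[0,1].
$$

**Proposition 3.** *If $\sigma=\sigma(V)>0$, then for every $\kappa\in(0,1]$,*

$$
\mathcal R_T(V,\kappa,N)\le\frac{320\sqrt{KT\log N}}{\kappa\sigma}.
$$

We make two remarks. First, no lower bound on the gaps or the range of the rewards is needed. For instance, $\sigma=1$ if a designated action is known to be a worst action in every context.

Second, a positive margin is necessary for learning with arbitrarily weak decoders, provided that $V$ is compact and contains no constant vector. In that case $\sigma(V)=0$ implies that $f+tf'$ is constant for some $f,f'\in V$ and $t>0$. Then (3) holds with $c=1/(1+t)$ and $c'=t/(1+t)$, for every $\kappa\le\min(c,c')$.

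### 3.3 Accurate decoders and small average rewards

**Proposition 4.** *Suppose that $\bar f\le m$ for all $f\in V$, and that $\tau=2\kappa(1-m)-1>0$. Then*

$$
\mathcal R_T(V,\kappa,N)\le\frac{260\sqrt{KT\log N}}{\tau}.
$$

Here $V$ may contain exact reversals. Under any hypothesis, $G_1$ is at total variation distance at least $\kappa(1-m)$ from the feedback distribution of a uniformly random action. A reversal would require a second such distribution in the opposite direction. The two would be at distance at least $2\kappa(1-m)>1$, which is impossible.

### 3.4 Sparse rewards

For $0<\alpha<K/2$ and $0<\theta\le\min(1,\alpha)$, Zhang et al. (2024) considered

$$
V_{\alpha,\theta}=\Big\{f\in[0,1]^K:\ \sum_af(a)\le\alpha,\ \max_af(a)\ge\theta\Big\}.
$$

For this set, the preceding two cases cover every learnable problem. Define $\sigma_0$ and $\tau$ as in Table 1.

**Proposition 5.** *If $\sigma_0>0$ or $\tau>0$, then*

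$$
\mathcal R_T(V_{\alpha,\theta},\kappa,N)\le\frac{640\sqrt{KT\log N}}{\max\{\kappa\sigma_0,\tau\}}.
$$

*Otherwise, $\mathcal R_T(V_{\alpha,\theta},\kappa,4)\ge\kappa\alpha T/K$.*

Zhang et al. (2024) assumed $\kappa=1$ and $\theta>\alpha/(K-\alpha)$. Their setting has $\tau=1-2\alpha/K>0$, so it is included in the first statement. Their condition on $\theta$ is not sufficient under noise, because $\alpha/(K-\alpha)<2\alpha/K$. The example in Section 3.1 satisfies that condition with $(K,\alpha,\theta)=(4,1,1/2)$. For these values, the regret is linear when $\kappa\le2/3$ and $O(\sqrt T)$ when $\kappa>2/3$.

**Proposition 6.** *Suppose that $K\ge6$, $\kappa\le1/6$, $\alpha\ge3\theta/2$, $\sigma_0>0$ and $N\ge(1+KT)^2$. For a universal constant $c_0>0$,*

$$
\mathcal R_T(V_{\alpha,\theta},\kappa,N)\ge c_0\min\Big\{\theta T,\ \frac1{\kappa\sigma_0}\sqrt{\frac{KT\log N}{\log(1+KT)}}\Big\}.
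$$

*This holds with binary feedback, a fixed sequence of contexts, and feedback distributions that depend only on the context.*

When the second term is the smaller, Propositions 5 and 6 agree in $T,K,N,\kappa,\alpha$ and $\theta$, up to the logarithmic factor. In particular, the price of a weak decoder and the price of being near the boundary $\theta=2\alpha/K$ multiply.

## 4 Episodic problems with noisy feedback

### 4.1 Episodic setup

Each round is now an episode of $H$ steps, with $S$ observed states, $K$ actions and a fixed initial state $s_1$. An element of $\mathcal F$ specifies transition probabilities $q_h(\cdot\mid x,s,a)$ and mean rewards $f_h(x,s,a)$ for all $h\in[H]$. The true element is unknown.

At step $h$, a hidden Bernoulli reward $r_h$ and the next state are drawn independently, given the context, state and action. The learner observes feedback from $G_{r_ht}$. The pair $(G_{0t},G_{1t})$ is chosen before the episode and satisfies (1). It may depend on the context and on earlier episodes, but not on the current state. Regret is measured in expected total latent reward against the best policy for each context.

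### 4.2 Sparse rewards at the first step

**Proposition 7.** *Suppose that $f_1(x,s_1,\cdot)\in V_{\alpha,\theta}$ for every context and every element of $\mathcal F$, where $\theta>2\alpha/K$. Then there is an algorithm with*

$$
\mathrm{Reg}_T\le\frac{128H}{\kappa}\sqrt{KT\log N\Big\{H^2S+\frac{H}{(\theta-2\alpha/K)^2}\Big\}}.
$$

The algorithm is that of Section 2.2, with policies in place of actions. No condition is imposed on later rewards or on the reachability of states.

## 5 Conclusion

Personalized IGL does not require feedback that determines the reward. In the contextual bandit model, a confusable reversal is the only obstruction to learning, and for sparse rewards its absence already gives $O(\sqrt T)$ regret.

Some questions remain. Our algorithm enumerates pairs of hypotheses, whereas those of Zhang et al. (2024) use standard learning oracles. It would be useful to have an oracle-based method for noisy feedback. We have also not shown that the dependence on $\tau$ in Proposition 4, or on $H$ in Proposition 7, is optimal.

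---

# Supplementary Material

## I Technical details for Section 2

### I.1 Proof of Lemma 1

Write $\pi P$ for the joint distribution of the action and the cell. Consider the pairs of measures

$$
(\mu,\nu)=\big(s\,\pi P,\ (1-s)\,\pi Q\big),\qquad s\in[0,1],\ P\in\mathcal P_{ij},\ Q\in\mathcal P_{ji}.
$$

They form a convex compact set. For $Z$ with values in $[-1/2,1/2]$, put

$$
L(Z;\mu,\nu)=\sum\{(\mu-\nu)Z-(\mu+\nu)Z^2\}.
$$

For fixed $(\mu,\nu)$, take $Z=(\mu-\nu)/\{2(\mu+\nu)\}$, with $0/0=0$. Then

$$
4L=\sum\frac{(\mu-\nu)^2}{\mu+\nu}\ge\sum(\sqrt\mu-\sqrt\nu)^2
=1-2\sqrt{s(1-s)}\sum_a\pi_a\sum\sqrt{P_aQ_a}\ge d_{ij}(\pi).
$$

The function $L$ is continuous, concave in $Z$ and linear in $(\mu,\nu)$, and both domains are convex and compact. Hence the maximum and minimum can be interchanged (Sion, 1958). A single $Z$ therefore has $L\ge d_{ij}(\pi)/4$ for all $(\mu,\nu)$. Taking $s=1$ and $s=0$ proves the claim with $Z_{ij}=Z$ and $Z_{ji}=-Z$. ∎

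### I.2 Proof of Proposition 1

Let $i$ be the true hypothesis. Condition on the past and on the environment's choices in the current round. By $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, Jensen's inequality and Lemma 1,

$$
\mathbb E\log\frac{w_i'}{w_i}\ge\sum_jw_j\,\mathbb E(Z_{ij}-Z_{ij}^2)\ge\frac{D_i}4.
$$

For $z\in[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Since $\rho_j,D_j\in[0,1]$,

$$
\exp\Big(\frac{\rho_j}{16\lambda}-\frac{D_j}4\Big)
\le\frac{e^{\rho_j/(8\lambda)}+e^{-D_j/2}}2\le1+\frac{\rho_j-\lambda D_j}{8\lambda}.
$$

Thus the logarithm of the normalizing constant of $w''$ is at most $\Gamma(\lambda)/(8\lambda)$. The new weight $w_i^+$ is at least $\sqrt{w_i'w_i''}$, so

$$
2\,\mathbb E\log\frac{w_i^+}{w_i}\ge\frac{\rho_i}{16\lambda}-\frac{\Gamma(\lambda)}{8\lambda}.
$$

Sum over rounds. The weight starts at no less than $1/N$ and never exceeds 1, which gives the first bound.

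If $BT\ge16\log N$, the second bound follows by substitution. Otherwise $16\sqrt{BT\log N}\ge T$, and the bound is trivial. ∎

## II Technical details for Section 3

### II.1 Preparation

Fix a context and weights $w$. Let $a_i$ be a maximizer of $f_i$, and let $p$ be the distribution of $a_i$ for $i\sim w$. In Sections II.1–II.4, expectations are over independent $i,j,k\sim w$. To bound $\Gamma$, we evaluate the objective in step 1 at

$$
\pi_a=(1-\varepsilon)p_a+\varepsilon/K,\qquad0<\varepsilon\le1/2.
$$

For each unordered pair of distinct hypotheses, fix a minimizer $(P,Q)$ in (2), and define

$$
e_{ij}(a)=e_{ji}(a)=\|P_a-Q_a\|/\kappa .
$$

Set $e_{ii}=0$, and let

$$
W_{ij}=\sum_ae_{ij}(a)^2,\qquad W=\mathbb EW_{ij},\qquad M=\mathbb E\sum_ap_ae_{ij}(a)^2.
$$

We use three facts. First, the inequality between total variation and Hellinger distance gives

$$
\bar D\ge\frac{\kappa^2M}4+\frac{\kappa^2\varepsilon W}{2K}. \tag{S1}
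$$

Second, let $l$ be any one of $i,j,k$. Two applications of the Cauchy–Schwarz inequality, as in Russo and Van Roy (2016), give

$$
\mathbb Ee_{ij}(a_l)\le\sum_a\{p_a\,\mathbb Ee_{ij}(a)^2\}^{1/2}\le\sqrt{KM}. \tag{S2}
$$

Third, for every ordered pair there are real numbers $t_{ij},b_{ij}$ such that

$$
|f_i(a)-t_{ij}f_j(a)-b_{ij}|\le e_{ij}(a)\qquad\text{for all }a. \tag{S3}
$$

For $i=j$, take $t_{ii}=1$ and $b_{ii}=0$. For $i\ne j$, the event $\{\psi_i=1\}$ has probability $b+cf_i(a)$ under $P_a$, where $c\ge\kappa$. Under $Q_a$ it has probability $b'+c'f_j(a)$, where $c'$ may have either sign. These probabilities differ by at most $\kappa e_{ij}(a)$. Dividing by $c$ gives (S3).

### II.2 Proof of Proposition 2

(i) The restrictions in (3) allow a number $g$ with

$$
\max(0,c'-b)\le g\le\min(1-c,1-b).
$$

Use one context, binary feedback, and the following two environments.

- The mean reward is $f$, the decoder is $y$, and $G_0,G_1$ have means $g$ and $g+c$.
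- The mean reward is $f'$, the decoder is $1-y$, and $G_0,G_1$ have means $g+b$ and $g+b-c'$.

Both satisfy (1). By (3), every action has the same feedback distribution in both, so the learner's actions have the same law. The gaps $\Delta,\Delta'$ of $f,f'$ satisfy

$$
\Delta(a)+\Delta'(a)\ge c\Delta(a)+c'\Delta'(a)=c\operatorname{osc}(f).
$$

Hence one of the two regrets is at least $\kappa\operatorname{osc}(f)T/2$.

(ii) Consider $f,f'\in V$ and arrays on $\{0,1\}^2$ given by

$$
P_a=G_0+f(a)(G_1-G_0),\qquad Q_a=G_0'+f'(a)(G_1'-G_0'),
$$

where $\|G_1-G_0\|\ge\kappa$ and $\|G_1'-G_0'\|\ge\kappa$. Fix $\varepsilon\in(0,1/2]$. We claim that there is $\delta>0$, depending only on $V,\kappa,\varepsilon$, with the following property. If a maximizer $a'$ of $f'$ has $\max f-f(a')\ge\varepsilon$, then $\max_a\|P_a-Q_a\|\ge\delta$.

Otherwise, compactness gives such a configuration with $P=Q$. Let $a$ maximize $f$. Then

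$$
\{f(a)-f(a')\}(G_1-G_0)=\{f'(a)-f'(a')\}(G_1'-G_0').
$$

The left side is nonzero, its coefficient is positive, and $f'(a)\le f'(a')$. Thus $G_1'-G_0'$ is a negative multiple of $G_1-G_0$.

Let $A$ be the set of cells on which $G_1>G_0$, and put

$$
c=(G_1-G_0)(A),\qquad c'=(G_0'-G_1')(A),\qquad b=G_0'(A)-G_0(A).
$$

The numbers $c,c'$ are the two total variation distances, so they lie in $[\kappa,1]$. Evaluating $P=Q$ on $A$ gives (3). Moreover, $b\le1$ and $c+c'-b=G_1(A)-G_1'(A)\le1$. Hence $f,f'$ are $\kappa$-confusable, a contradiction.

By the claim, $\Delta_i(a_j)\ge\varepsilon$ implies $d_{ij}(\pi)\ge\varepsilon\delta^2/(2K)$. Therefore

$$
\bar\rho\le2\varepsilon+\Pr\{\Delta_i(a_j)\ge\varepsilon\}\le2\varepsilon+\frac{2K}{\varepsilon\delta^2}\bar D.
$$

It follows that $\Gamma(\lambda)\le2\varepsilon$ for $\lambda\ge2K/(\varepsilon\delta^2)$. Apply Proposition 1 with $\lambda=\sqrt{T/\log N}\to\infty$, and then let $\varepsilon\to0$. ∎

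### II.3 Proof of Proposition 3

Let $R_i=\operatorname{osc}(f_i)$ and $R=\mathbb ER_i$. We show that $\Gamma(\lambda)\le B/\lambda$ for $B=384K/(\kappa\sigma)^2$.

If $R\le B/\lambda$, there is nothing to prove, because $\bar\rho\le R$. Otherwise take

$$
\varepsilon=\frac{192K}{\lambda\kappa^2\sigma^2R}<\frac12.
$$

Define the normalized gap $g_i=\Delta_i/R_i\in[0,1]$, with $g_i=0$ if $R_i=0$. Call a hypothesis $k$ *large* if $R_k\ge R/2$. We first show that, for every large $k$ and all $i,j$,

$$
R_kg_i(a_j)\le2\{e_{ki}(a_i)+e_{ki}(a_j)+e_{kj}(a_i)+e_{kj}(a_j)\}
+\frac{32(W_{ki}+W_{kj})}{\sigma^2R}. \tag{S4}
$$

If some entry of $e_{ki}$ or $e_{kj}$ is at least $\sigma R_k/4$, then the last term is at least $2R_k^2/R\ge R_k$, and (S4) holds.

Otherwise (S3) gives $\operatorname{osc}(f_k-t_{ki}f_i)<\sigma R_k/2$, and the same holds for $j$. By the definition of $\sigma$, both $t_{ki}$ and $t_{kj}$ are positive. The triangle inequality for $\operatorname{osc}$ also gives $t_{ki}R_i\ge R_k/2$. Applying (S3) to the pair $(k,i)$ yields

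$$
\tfrac12R_kg_i(a_j)\le t_{ki}\{f_i(a_i)-f_i(a_j)\}\le f_k(a_i)-f_k(a_j)+e_{ki}(a_i)+e_{ki}(a_j).
$$

Since $t_{kj}\{f_j(a_i)-f_j(a_j)\}\le0$, applying (S3) to $(k,j)$ yields

$$
f_k(a_i)-f_k(a_j)\le e_{kj}(a_i)+e_{kj}(a_j).
$$

This proves (S4).

Next, $\mathbb E[R_k1\{k\text{ large}\}]\ge R/2$, and $k$ is independent of $(i,j)$. Hence

$$
\begin{aligned}
\mathbb E\Delta_i(a_j)&\le\mathbb E[1\{i\text{ large}\}R_ig_i(a_j)]+\tfrac R2\,\mathbb Eg_i(a_j)\\
&\le\mathbb E[1\{i\text{ large}\}R_ig_i(a_j)]+\mathbb E[1\{k\text{ large}\}R_kg_i(a_j)].
\end{aligned}
$$

Apply (S4) to both terms, with $k=i$ in the first, and then use (S2). This gives

$$
\mathbb E\Delta_i(a_j)\le12\sqrt{KM}+\frac{96W}{\sigma^2R}.
$$

We have $\bar\rho\le\varepsilon R+\mathbb E\Delta_i(a_j)$. After subtracting $\lambda$ times (S1), the terms in $W$ cancel by the choice of $\varepsilon$. Thus

$$
\bar\rho-\lambda\bar D\le\varepsilon R+12\sqrt{KM}-\frac{\lambda\kappa^2M}4
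\le\frac{192K}{\lambda\kappa^2\sigma^2}+\frac{144K}{\lambda\kappa^2}\le\frac B\lambda.
$$

Proposition 1 completes the proof, because $16\sqrt{384}<320$. ∎

### II.4 Proof of Proposition 4

We show that $\Gamma(\lambda)\le260K/(\lambda\tau^2)$. Put $\varepsilon=8/(\lambda\tau^2)$. If $\varepsilon>1/2$, the bound follows from $\bar\rho\le1$. Assume therefore that $\varepsilon\le1/2$.

Fix $i\ne j$ and the minimizing arrays $P,Q$, with components $(G_0,G_1)$ and $(G_0',G_1')$. Write

$$
G_1-G_0=cU,\qquad G_1'-G_0'=c'U',\qquad\|U\|=\|U'\|=1,\quad c,c'\in[\kappa,1].
$$

Let $\bar P,\bar Q$ be the averages over actions, and let $\delta=K^{-1}\sum_a\|P_a-Q_a\|$. The numbers $z=(1-\bar f_i)c$ and $z'=(1-\bar f_j)c'$ lie in $[\kappa(1-m),1]$, and

$$
G_1-G_1'=\bar P-\bar Q+(z+z')U-z'(U+U').
$$

The left side has norm at most 1, whereas $z+z'\ge1+\tau$. Consequently

$$
\|U+U'\|\ge\tau-\delta. \tag{S5}
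$$

Suppose first that $\delta\le\tau/2$. Put $v=c\Delta_i(a_j)$, $v'=c'\Delta_j(a_i)$ and $\eta=\kappa\{e_{ij}(a_i)+e_{ij}(a_j)\}$. Then

$$
\|vU+v'U'\|=\|(P_{a_i}-P_{a_j})-(Q_{a_i}-Q_{a_j})\|\le\eta.
$$

Since $v,v'\ge0$, this implies $|v-v'|\le\eta$, and hence $v\|U+U'\|\le2\eta$. By (S5),

$$
\Delta_i(a_j)\le4\{e_{ij}(a_i)+e_{ij}(a_j)\}/\tau.
$$

If instead $\delta>\tau/2$, then $\Delta_i(a_j)\le1\le4\delta^2/\tau^2\le4\kappa^2W_{ij}/(K\tau^2)$. Combining the two cases with (S2) gives

$$
\bar\rho\le\varepsilon+\frac{8\sqrt{KM}}\tau+\frac{4\kappa^2W}{K\tau^2}.
$$

Now use (S1), and note that $\tau>0$ implies $\kappa>1/2$. We obtain

$$
\bar\rho-\lambda\bar D\le\frac8{\lambda\tau^2}+\frac{64K}{\lambda\kappa^2\tau^2}\le\frac{260K}{\lambda\tau^2}.
$$

Proposition 1 completes the proof, because $16\sqrt{260}<260$. ∎

### II.5 Proof of Proposition 5

Let $m=\alpha/K$, and suppose that $\sigma_0>0$. For $f\in V_{\alpha,\theta}$, define $\chi(f)=\max f+\min f-2\bar f$. Then

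$$
\chi(f)\ge\max f-2m\ge\max\{\theta-2m,\ \sigma_0\operatorname{osc}(f)\}.
$$

Let $v=f+tf'$, where $f'\in V_{\alpha,\theta}$ and $t\ge0$. Evaluating $v-\bar v$ at a maximizer of $f$ and at a maximizer of $f'$ gives

$$
\begin{aligned}
\operatorname{osc}(v)&\ge(\max f-\bar f)+t(\min f'-\bar f'),\\
\operatorname{osc}(v)&\ge(\min f-\bar f)+t(\max f'-\bar f').
\end{aligned}
$$

Averaging these inequalities, we obtain

$$
\operatorname{osc}(f+tf')\ge\frac{\chi(f)+t\chi(f')}2\ge\frac12\max\{\theta-2m,\ \sigma_0\operatorname{osc}(f)\}. \tag{S6}
$$

Thus $\sigma(V_{\alpha,\theta})\ge\sigma_0/2$, and Proposition 3 applies. If $\tau>0$, Proposition 4 applies. Together they give the upper bound.

If $\sigma_0\le0$ and $\tau\le0$, take $f=(2m,0,m,\ldots,m)$ and $f'=2m-f$. Both lie in $V_{\alpha,\theta}$, because $\theta\le2m<1$. Equation (3) holds with $c=c'=\kappa$ and $b=2m\kappa$, and the restriction $b\ge2\kappa-1$ is exactly $\tau\le0$. Proposition 2(i) gives the lower bound. ∎

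### II.6 Proof of Proposition 6

The construction hides an exceptional context among many ordinary ones, as in lower bounds for apple tasting (Helmbold et al., 2000). We arrange that the exception can be detected only through one unknown, costly action.

**Step 1: one context.** We construct $f^0\in V_{\alpha,\theta}$ with maximum $\theta$, and a set $\mathcal B$ of at least $K/3$ actions on which $f^0=0$. Its feedback distributions are Bernoulli with means $1/2$ and $1/2+\kappa$, and its decoder is $y$.

For each $b\in\mathcal B$, we also construct $f^b\in V_{\alpha,\theta}$, with feedback distributions and a decoder satisfying (1), such that:

- (a) the feedback mean equals that under $f^0$ at every action other than $b$;
- (b) at action $b$, the feedback mean differs from $1/2$ by at most $\min(1/3,\,12\kappa\theta\sigma_0)$;
- (c) the gaps satisfy $\Delta^0(a)+\Delta^b(a)\ge\theta/2$ for every $a$.

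Let $\mathbf 1_b$ denote the $b$th coordinate vector. If $\sigma_0>1/6$, take

$$
f^0=\theta\mathbf 1_1,\qquad\mathcal B=\{2,\ldots,K\},\qquad f^b=\tfrac\theta2\mathbf 1_1+\theta\mathbf 1_b.
$$

For $f^b$, use the means $1/2$ and $1/2+2\kappa$ and the decoder $y$. We have $f^b\in V_{\alpha,\theta}$ because $\alpha\ge3\theta/2$. The discrepancy at $b$ is $2\kappa\theta$, and (a)–(c) follow.

If $\sigma_0\le1/6$, let $f^0$ have $\lfloor\alpha/\theta\rfloor$ entries equal to $\theta$ and one entry equal to $\alpha-\theta\lfloor\alpha/\theta\rfloor$. The other entries are zero and form $\mathcal B$, so $|\mathcal B|>K/2-1\ge K/3$. Put

$$
c=\frac{\alpha-\theta}{K\theta-\alpha-\theta},\qquad f^b=c(\theta-f^0)+(1-c)\theta\mathbf 1_b.
$$

Then $0<1-c=K\theta\sigma_0/(K\theta-\alpha-\theta)\le3\sigma_0\le1/2$. The vector $f^b$ is nonnegative, with sum $\alpha$ and maximum $\theta$.

For $f^b$, use the means $1/2+\kappa\theta$ and $1/2+\kappa\theta-\kappa/c$, which lie in $[0,1]$. The decoder $1-y$ has edge $\kappa/c\ge\kappa$. The feedback mean at action $a$ is

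$$
\frac12+\kappa f^0(a)-\frac{\kappa\theta(1-c)}c1\{a=b\},
$$

which gives (a) and (b). For (c), we have $\Delta^0(b)=\theta$, and $\Delta^0(a)+\Delta^b(a)=\theta+(1-c)\{\theta-f^0(a)\}\ge\theta$ for $a\ne b$.

For $|z|\le1/3$, the Kullback–Leibler divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+z)$ is $-\frac12\log(1-4z^2)\le4z^2$. By (b), one use of action $b$ therefore contributes divergence at most

$$
I=576\kappa^2\theta^2\sigma_0^2.
$$

**Step 2: many contexts.** Take $d$ blocks of $n$ contexts, where $dn\le T$, and present each context $L=\lfloor T/(dn)\rfloor$ times. Remaining rounds use an additional context with reward vector $f^0$.

Choose the environment independently across blocks. With probability $1/2$, all contexts in a block use $f^0$. Otherwise, a uniformly chosen context $\ell$ in the block uses $f^b$ for a uniformly chosen $b\in\mathcal B$. All these environments are realized by classes with $|\mathcal F|,|\Psi|\le(1+KT)^d$.

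Fix a block and condition on the choices in the other blocks. Let $r_0$ be the regret within this block when it has no exceptional context. Let $n_{\ell b}$ be the expected number of uses of action $b$ in context $\ell$ in that case. Then $r_0\ge\theta\sum_{\ell,b}n_{\ell b}$. Define

$$
A_\ell=\sum_{t:x_t=\ell}\min\{\Delta^0(a_t),\theta/2\}\in[0,L\theta/2].
$$

By (a) and the chain rule, the divergence from the law of the history without an exception to its law under $(\ell,b)$ is at most $In_{\ell b}$. By (c) and Pinsker's inequality, the regret within the block under $(\ell,b)$ is at least

$$
\frac{L\theta}2-\mathbb E_{\ell b}A_\ell\ge\frac{L\theta}2\Big(1-\sqrt{In_{\ell b}/2}\Big)-\mathbb E_0A_\ell.
$$

Let $r_1$ be the average of these regrets over $(\ell,b)$. Since $\mathbb E_0A_\ell\le r_0$, Jensen's inequality gives

$$
r_1\ge\frac{L\theta}2\Big(1-\sqrt{\frac{3Ir_0}{2\theta nK}}\Big)-r_0.
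$$

Hence $r_0+r_1\ge\min\{\theta nK/(6I),\,\theta L/4\}$. Summing over blocks and using $L\ge T/(2dn)$, the average regret is at least

$$
\frac12\min\Big\{\frac{d\theta nK}{6I},\ \frac{\theta T}{8n}\Big\}. \tag{S7}
$$

**Step 3: choice of sizes.** Take

$$
d=\min\Big\{T,\Big\lfloor\frac{\log N}{2\log(1+KT)}\Big\rfloor\Big\},\qquad
\nu=\kappa\theta\sigma_0\sqrt{\frac T{Kd}},\qquad n=\lceil\nu\rceil.
$$

Then $d\ge1$, $dn\le T$ and $|\mathcal F||\Psi|\le N$. Since $\nu\le n\le2\max(1,\nu)$, expression (S7) is at least a universal constant times

$$
\min\{\theta T,\ \sqrt{KTd}/(\kappa\sigma_0)\}.
$$

If $d=T$, this minimum equals $\theta T$. Otherwise $d\ge\log N/\{4\log(1+KT)\}$. The stated bound follows in both cases. ∎

## III Technical details for Section 4

### III.1 Preparation

Apply the algorithm with deterministic Markov policies $u$ as its actions. Let $J_i(u)$ be the expected total reward under hypothesis $i$ divided by $H$, and let $u_i$ maximize $J_i$. Put $\Delta_i(u)=J_i(u_i)-J_i(u)\in[0,1]$.

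In each episode, the learner draws an independent uniform index $\ell\in[H]$. The observation for a pair $(i,j)$ consists of the state–action trajectory, the index $\ell$, and the cell of the feedback at step $\ell$.

This observation takes finitely many values, and its law under a hypothesis is affine in the cell distributions $(G_0,G_1)$. The corresponding sets $\mathcal P_{ij}$ are therefore convex and compact. The proofs of Lemma 1 and Proposition 1 apply unchanged, and they bound $\mathrm{Reg}_T/H$.

We also use a standard inequality for two joint laws of $(X,Y)$:

$$
\mathbb E_{X\sim Q_X}\|P_{Y|X}-Q_{Y|X}\|^2\le8\operatorname{hel}(P,Q). \tag{S8}
$$

To verify it, let $\tilde P=Q_XP_{Y|X}$. The left side is at most $2\operatorname{hel}(\tilde P,Q)$. Also, $\operatorname{hel}(\tilde P,P)=\operatorname{hel}(Q_X,P_X)\le\operatorname{hel}(P,Q)$. The triangle inequality for $\sqrt{\operatorname{hel}}$ now gives (S8).

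### III.2 Proof of Proposition 7

Put

$$
\beta=\frac{\kappa(\theta-2\alpha/K)}4,\qquad\varepsilon=\frac{2HK}{\lambda\beta^2},\qquad
B=\frac{64H^2SK}{\kappa^2}+\frac{4HK}{\beta^2}.
$$

We show that $\Gamma(\lambda)\le B/\lambda$. This is trivial if $\varepsilon>1/2$.

Otherwise, let $p$ be the law of $u_i$ for $i\sim w$. Let $\pi$ mix $p$ with the uniform distribution on policies, with weights $1-\varepsilon$ and $\varepsilon$. For each unordered pair, fix minimizing arrays $(P_u),(Q_u)$ in (2). All distances below are taken to be zero when $i=j$. Define

$$
\xi_{ij}(u)=\|P_u-Q_u\|,\qquad M=\mathbb E\sum_up_u\operatorname{hel}(P_u,Q_u).
$$

For $z=(h,s,a)$, let $\delta_{ij}(z)$ be the total variation distance between the two transition laws, taken to be zero at $h=H$. Let $\eta_{ij}(z)$ be the total variation distance between the two laws of the feedback cell at $z$.

The event $\{\psi_i=1\}$ has probability $b+cJ_i(u)$ under $P_u$, with $c\ge\kappa$. Under $Q_u$ it has probability $b'+c'J_j(u)$. Call an ordered pair $(i,j)$ with $i\ne j$ *reversed* if $c'<0$.

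**Reversed pairs.** At the first step, (S6) gives $\operatorname{osc}(cf_i-c'f_j)\ge2\beta$. Hence $\eta_{ij}(1,s_1,a)\ge\beta$ for some action $a$. A uniform policy starts with $a$ with probability $1/K$, and $\ell=1$ with probability $1/H$. By data processing, the uniform part of $\pi$ contributes at least $\varepsilon\beta^2/(2HK)=1/\lambda$ to $d_{ij}$. Therefore

$$
\lambda\bar D\ge\lambda M/2+\Pr\{(i,j)\text{ is reversed}\}. \tag{S9}
$$

**Other pairs.** If $c'\ge0$, then $c'J_j(u_i)\le c'J_j(u_j)$, and so

$$
\kappa\Delta_i(u_j)\le\xi_{ij}(u_i)+\xi_{ij}(u_j). \tag{S10}
$$

By symmetry, the two terms on the right have the same expectation. We bound it by the occupancy argument used for tabular problems in Foster et al. (2021).

Let $v_j^u(z)$ be the probability of visiting $z$ under hypothesis $j$ and policy $u$, and let $\zeta_{ij}=\delta_{ij}+\eta_{ij}/H$. Couple the two trajectories until their first disagreement, and then couple the feedback cells. This gives

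$$
\xi_{ij}(u)\le\sum_zv_j^u(z)\zeta_{ij}(z).
$$

For fixed $j$, we have $\mathbb E_i\{v_j^{u_i}(z)^2\}\le\sum_up_uv_j^u(z)$. There are at most $HSK$ values of $z$, so the Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E\xi_{ij}(u_i)\le\Big\{HSK\,\mathbb E\sum_up_u\sum_zv_j^u(z)\zeta_{ij}(z)^2\Big\}^{1/2}.
$$

Apply (S8) to the transition at each step, and once to the feedback cell given $(\ell,s_\ell,a_\ell)$. This shows that each of $\sum_zv_j^u\delta_{ij}^2$ and $\sum_zv_j^u\eta_{ij}^2$ is at most $8H\operatorname{hel}(P_u,Q_u)$. Thus $\sum_zv_j^u\zeta_{ij}^2\le32H\operatorname{hel}(P_u,Q_u)$, and

$$
\mathbb E\xi_{ij}(u_i)\le\sqrt{32H^2SKM}. \tag{S11}
$$

Finally, $\bar\rho\le\varepsilon+\mathbb E\Delta_i(u_j)$, and $\Delta_i(u_j)\le1$ for reversed pairs. Combining (S9)–(S11) gives

$$
\bar\rho-\lambda\bar D\le\varepsilon+\frac2\kappa\sqrt{32H^2SKM}-\frac{\lambda M}2
\le\varepsilon+\frac{64H^2SK}{\lambda\kappa^2}\le\frac B\lambda.
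$$

Proposition 1 yields $\mathrm{Reg}_T\le16H\sqrt{BT\log N}$, which is the stated bound. ∎
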